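# Rank Threshold of the Randomly Restarted Oja Flow for Time-Varying Systems and Its Applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the rank that an observer based on the Oja flow needs for a general linear time-varying system. For a constant matrix, the answer is the number of unstable eigenvalues. We consider bounded, uniformly detectable systems with sampled outputs, and we restart the flow from a random frame whenever the innovation exceeds a decaying threshold. Let $\Lambda_{r+1}$ be the supremum of the $(r+1)$th Lyapunov exponent over all ergodic measures on the hull of the system. If $\Lambda_{r+1}<0$ and the threshold decays slowly enough, the rank-$r$ observer converges exponentially with probability one in the absence of noise. With noise, an error moment of small positive order obeys an input-to-state estimate, uniformly in the initial time. No spectral gap, slow variation, regularity, or exponential dichotomy is assumed. The condition $\Lambda_{r+1}<0$ is also necessary for uniform exponential convergence among observers that correct only along the Oja flow and restart it uniformly at random with vanishing frequency. Randomness is essential: on a class where rank one suffices, every deterministic observer that uses only forward runs of the current model needs a rank proportional to the state dimension. As applications, we obtain low-rank stabilizing controllers with finite preview, and observers that converge locally, with high probability, along every trajectory in a possibly nonhyperbolic compact invariant set.

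## I. Introduction

State estimation for a large system is limited by the cost of an $n\times n$ Riccati equation. Low-rank filters avoid this cost by correcting the estimate only within a moving $r$-dimensional subspace [1], [2]. For a time-invariant system, the required rank is the number of unstable eigenvalues [3]. This paper asks what replaces that number when the coefficients vary arbitrarily.

### A. Background of the Oja Flow

The moving subspace is commonly generated by the Oja flow [4],

$$\varepsilon\frac{d}{dt}U(t)=(I_n-U(t)U(t)^\top)A(t)U(t),\qquad U(0)\in\mathrm{St}(r,n),\tag{1}$$

where $\varepsilon>0$ and $\mathrm{St}(r,n)$ is the set of $n\times r$ matrices with orthonormal columns, which we call frames.

For a constant matrix with an eigenvalue gap, Tsuzuki and Ohki [5] showed that almost every solution converges to the dominant invariant subspace; see also [6]. They used this result to design low-rank observers and controllers, and left guarantees for time-varying matrices open. The choice of rank for time-varying and nonlinear systems is named as a remaining challenge in [3].

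### B. Related Work

The closest results for time-varying dynamics are the following.

1. Ohki [7] showed that (1) with small $\varepsilon$ stays near the instantaneous dominant eigenspace. The assumptions include a uniform eigenvalue gap and a smooth eigenbasis with a constant Gram matrix.
2. Frank and Zhuk [8] constructed low-rank observers for forward regular, noise-free systems. Gurumoorthy et al. [9] proved that, without process noise, the Kalman covariance collapses onto the unstable and neutral directions. These results are asymptotic from a fixed initial time.
3. Tranninger et al. [10] obtained uniform exponential stability and a nonlinear extension. They assume that the dynamics complementary to one solution of the continuous QR flow are uniformly exponentially stable.
4. González-Tokman and Hunt [11] proved that small ensemble filters shadow the trajectories of uniformly hyperbolic systems.

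The uniform results thus rely on one subspace that captures the instability at all times. When unstable directions appear and disappear, no proper subspace transported by (1) need have this property.

Several ingredients below have known sources. Switching when a performance test fails is classical in adaptive control [12], and a threshold that shrinks and expands is used in quantized control [13]. Random frames are standard in low-rank approximation [14], and restarting without knowing the right time scale is studied in [15]. Our compactness argument follows the semi-uniform ergodic theorems [16], [17]. Those theorems concern subadditive quantities and do not apply to an intermediate singular value.

### C. Contributions

For bounded, uniformly detectable systems with sampled outputs, the contributions are as follows.

1. **Convergence under arbitrary time variation (Theorem 8).** If $\Lambda_{r+1}<0$, a causal observer made of a restarted Oja flow and an $r\times r$ Riccati recursion converges exponentially. It is robust to noise and small model errors, in the sense of a moment of small positive order.
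2. **The exact rank threshold (Theorem 11).** For every such system, the condition is necessary among observers that correct only along the flow and restart it uniformly at random with vanishing frequency. If detectability does not limit the rate, their optimal error exponent is exactly $\Lambda_{r+1}$.
3. **Necessity of restarts and randomness (Example 2 and Theorem 12).** There are systems for which our observer needs rank one, whereas (1) without restarts needs rank $n$ for every $\varepsilon$. On another rank-one class, all deterministic one-pass observers of rank $r\le n/4-2$ diverge.
4. **Applications (Section IV).** Under the same rank condition, we obtain low-rank stabilization of uniformly stabilizable systems with finite preview. We also obtain local observers for nonlinear systems without hyperbolicity.

### D. Organization and Notation

Section II sets up the problem and shows why existing conditions are restrictive. Section III proves the main results, and Section IV gives the applications.

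*Notation.* The Euclidean norm is $|\cdot|$, the induced norm is $\|\cdot\|$, and $\sigma_1\ge\sigma_2\ge\cdots$ are singular values. The uniform probability measure on $\mathrm{St}(r,n)$ is $dU$. Throughout, $1\le r<n$. The letter $c$ denotes a positive constant that may change from line to line.

## II. Summary of Existing Results

### A. Time-Varying Systems and Lyapunov Exponents

Consider the system

$$\frac{d}{dt}x(t)=A(t)x(t)+B(t)u(t),\qquad y_k=C_kx(k)+v_k,\tag{2}$$

with bounded coefficients, a known input $u$, and a sampling period normalized to one. Let $F_k$ be the transition matrix of $A(t)$ from $k$ to $k+1$. An unknown disturbance may add a vector $w_k$ to $x(k+1)$.

A *system class* consists of a compact metric space $\Omega$ and continuous maps $\tau:\Omega\to\Omega$, $F:\Omega\to GL(n,\mathbb R)$, and $C:\Omega\to\mathbb R^{p\times n}$. Each $\omega\in\Omega$ defines

$$F_k=F(\tau^k\omega),\qquad C_k=C(\tau^k\omega),\qquad \Phi(k,j)=F_{k-1}\cdots F_j.$$

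We fix $b\ge1$ that bounds $\|F\|$, $\|F^{-1}\|$, and $\|C\|$.

Every system (2) belongs to such a class, namely its *hull*. This is the closure of the time shifts of $(F_k,C_k)_k$ under termwise convergence, with $\tau$ the shift. An estimate that is uniform on the hull is uniform in the initial time.

**Proposition 1** (Oseledets; see [18, Sec. 3.4]). *Let $\mu$ be a $\tau$-invariant Borel probability measure. For $\mu$-almost every $\omega$, the limits*

$$\lambda_i(\omega)=\lim_{k\to\infty}k^{-1}\log\sigma_i(\Phi(k,0))$$

*exist. For each real $s$, the vectors $x$ with $\limsup_k k^{-1}\log|\Phi(k,0)x|<s$ form a subspace of codimension $\#\{i:\lambda_i(\omega)\ge s\}$. If $\mu$ is ergodic, $\lambda_i(\omega)$ is almost everywhere a constant $\lambda_i(\mu)$.*

Define

$$\Lambda_i:=\sup_{\mu\text{ ergodic}}\lambda_i(\mu),\qquad m:=\min\{i\ge0:\Lambda_{i+1}<0\},\tag{3}$$

with $\Lambda_{n+1}=-\infty$. We call $m$ the *unstable dimension*. For constant $A$, it counts the eigenvalues with nonnegative real part. If $\sigma_1\cdots\sigma_{r+1}(\Phi(L,0))<1$ on $\Omega$ for some $L$, then $m\le r$, because this product is submultiplicative.

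For $\gamma>0$, the class is *$\gamma$-detectable* if there are $\gamma_0>\gamma$ and $M\ge1$ such that every $\omega$ admits gains with $\|K_k\|\le M$ and

$$\|\Phi_K(k,j)\|\le Me^{-\gamma_0(k-j)},\qquad k\ge j\ge0.\tag{4}$$

Here $\Phi_K$ is the transition matrix of $F_k-K_kC_k$. If a single system satisfies (4), so does its hull, since the shifted gains have convergent subsequences. Hence the hull of any uniformly exponentially detectable pair $(F_k,C_k)$ is $\gamma$-detectable for all small $\gamma$. The gains $K_k$ are used only in proofs.

### B. Observers Based on a Single Solution of the Oja Flow

Let $U$ solve (1) with $\varepsilon=1$, and let $\dot S=U^\top AUS$ with $S(k)=I_r$. Then $\frac{d}{dt}(US)=AUS$, so

$$F_kU(k)=U(k+1)S_k,\qquad S_k:=S(k+1).\tag{5}$$

The flow therefore transports its span by the system dynamics. For general $\varepsilon$, the same holds with $A/\varepsilon$ in place of $A$.

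The stability hypothesis of [10, Thm. 4.3] says that $(I_n-U(k)U(k)^\top)\Phi(k,j)$ decays exponentially in $k-j$, uniformly in $j$. The norm of this matrix bounds $\sigma_{r+1}(\Phi(k,j))$, so the hypothesis implies $m\le r$. The converse fails.

**Example 2.** Let $C_k=I_n$ and $A(t)=\mathrm{diag}(-2,-3,\dots,-n-1)$, except on the intervals $[2^j,2^j+j)$, $j\ge1$. On the $j$th interval, replace the diagonal entry with index $i\equiv j\pmod n$ by $1$. Then $\Lambda_1=1$ and $\sigma_1\sigma_2(F_k)\le e^{-1}$, so $m=1$.

Take any $\varepsilon>0$, any $r<n$, and any $U(0)$. The span of $U(t)$ is that of $\exp(\varepsilon^{-1}\int_0^tA)U(0)$. The exceptional intervals have density zero, so the ratio of each diagonal entry of this exponential to the next tends to infinity. Putting $U(0)$ in column echelon form shows that the span converges to a coordinate subspace. Hence some row of $U(t)$, say the $i$th, tends to zero.

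A correction $U(k)J_k(y_k-\hat x_k)$ with bounded $J_k$ gives the error matrix $F_k(I_n-U(k)J_k)$. Fix $L$. On late exceptional intervals with index $i$, the $(i,i)$ entry of the $L$-step error transition matrix tends to $e^L$. Thus no such observer is uniformly stable.

Moreover, $m\le r$ gives no uniform bound on $\sigma_{r+1}(\Phi)$. If $A(t)=\mathrm{diag}(2,-1)$ for $t<0$ and $A(t)=\mathrm{diag}(-1,2)$ for $t\ge0$, then $\Lambda_2=-1$ but $\Phi(k,-k)=e^kI_2$.

## III. Convergence Analysis for the Restarted Oja Flow

We first define the observer and show that its threshold dominates the error. We then show that restarts are rare, which gives convergence. Finally, we prove the two necessity results. Until the end of Section III-D, we assume that

$$\Omega\text{ is }\gamma\text{-detectable and }0<\gamma<-\Lambda_{r+1}.\tag{6}$$

Constants depend on the class and on the stated parameters, but not on $\omega$ or time.

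### A. The Restarted Observer

At each time $k$, draw a uniform frame and a number $a_k\ge1$ with $\mathbb P(a_k\ge x)=1/x$ for $x\ge1$. All draws are independent. Let $\mathcal F_k$ be the $\sigma$-field generated by the draws up to time $k$.

**Algorithm 1.** Choose $\hat x_0\in\mathbb R^n$ and $\rho_0^-\ge0$. For $k=0,1,\dots$, perform the following steps.

1. Compute the innovation $\nu_k=y_k-C_k\hat x_k$.
2. If $k=0$ or $|\nu_k|>\rho_k^-$, *restart*: let $U_k$ be the newly drawn frame, and set
$$R_k=I_r,\qquad \rho_k=a_k\max\{|\nu_k|,\rho_k^-\}.$$
Otherwise, set $(U_k,R_k,\rho_k)=(U_k^-,R_k^-,\rho_k^-)$.
3. With $H_k=C_kU_k$ and $J_k=(R_k^{-1}+H_k^\top H_k)^{-1}H_k^\top$, set $\hat x_k^+=\hat x_k+U_kJ_k\nu_k$.
4. Over $[k,k+1]$, run the model from $\hat x_k^+$ to obtain $\hat x_{k+1}$. Run (1) with $\varepsilon=1$ from $U_k$ to obtain $U_{k+1}^-$ and $S_k$. Set
$$R_{k+1}^-=e^{2\gamma}S_k(I_r-J_kH_k)R_kS_k^\top+I_r,\qquad\rho_{k+1}^-=e^{-\gamma}\rho_k.$$

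The error $e_k=x(k)-\hat x_k$ satisfies

$$e_{k+1}=F_ke_k-G_k\nu_k+w_k,\qquad \nu_k=C_ke_k+v_k,\qquad G_k:=U_{k+1}^-S_kJ_k.\tag{7}$$

An orthogonal change of basis within the frame does not change the gains. In the analysis, we may therefore take $U_{k+1}^-S_k$ to be the polar decomposition of $F_kU_k$. In particular, the gains following a restart are continuous functions of the new frame and the coefficients.

To include model errors, we define a *$\delta$-perturbed run* as follows.

- The matrices $H_k,J_k,S_k,U_{k+1}^-,R_{k+1}^-$ are computed from coefficients $\hat F_k,\hat C_k$ that lie within $\delta$ of $F_k,C_k$ in norm.
- Equation (7) holds with $|w_k|+|v_k|\le d_k+\delta|e_k|$, where $e_0$ and the numbers $d_k\ge0$ are deterministic.
- The vector $v_k$ is $\mathcal F_{k-1}$-measurable, and $w_k,\hat F_k,\hat C_k$ are $\mathcal F_k$-measurable.

Whether a restart occurs at time $k$ is thus determined by $\mathcal F_{k-1}$.

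### B. Bounds on the Gain and the Error

Define $|x|_k=\sup_{l\ge k}e^{\gamma_0(l-k)}|\Phi_K(l,k)x|$. By (4),

$$|x|\le|x|_k\le M|x|,\qquad |(F_k-K_kC_k)x|_{k+1}\le e^{-\gamma_0}|x|_k.\tag{8}$$

Fix $\gamma_1\in(\gamma,\gamma_0)$ and $\delta_0\in(0,1/(2b)]$ such that $e^{-\gamma_0}+2M^2\delta_0\le e^{-\gamma_1}$. Below, $\delta\le\delta_0$, so $\hat F_k$ is invertible. Put $\Gamma_k=S_k(I_r-J_kH_k)$.

**Lemma 3.** *There are $c_1\ge1$ and $\kappa\in(0,1)$ such that, for arbitrary restart times and frames, $I_r\le R_k\le c_1I_r$ and $\|G_k\|\le c_1$. If no restart occurs strictly between $j$ and $k$, then*

$$\|\Gamma_{k-1}\cdots\Gamma_j\|\le c_1(\kappa e^{-\gamma})^{k-j}.$$

*Proof.* By (8), the transition matrix of $\hat F_k-K_k\hat C_k$ from $j$ to $k$ has norm at most $Me^{-\gamma_1(k-j)}$.

Let $s$ be a restart time. Until the next restart, step 4 is the covariance recursion of the Kalman predictor for

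$$z_{k+1}=e^\gamma S_kz_k+\xi_k,\qquad\text{with output }H_kz_k+\zeta_k,$$

where $z_s,\xi_k,\zeta_k$ are independent standard Gaussian vectors. The embedded state $U_kz_k$ has system matrix $e^\gamma\hat F_k$, process noise $U_{k+1}^-\xi_k$, and output matrix $\hat C_k$.

Since $\gamma_1>\gamma$, the full-order observer for the embedded state with gains $e^\gamma K_k$, started at zero, has uniformly bounded error covariance. Multiplying its estimate by the transposed frame gives a predictor of $z_k$ with no larger error. Optimality of the Kalman predictor yields $R_k^-\le cI_r$ for some $c>1$. The bounds on $R_k$ and $G_k$ follow.

Finally, the identity $(I-JH)R=(I-JH)R(I-JH)^\top+JJ^\top$ gives

$$e^{2\gamma}\Gamma_kR_k\Gamma_k^\top\le R_{k+1}^--I_r\le(1-c^{-1})R_{k+1}^-.$$

Iteration proves the last claim with $\kappa=(1-c^{-1})^{1/2}$. ∎

The threshold monitors only the output. By detectability, it also controls the whole error. Define

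$$D_k:=e^{-\gamma k}(|e_0|+\rho_0^-)+\sum_{j=0}^ke^{-\gamma(k-j)}d_j.$$

A restart never lowers the threshold, so for $j<k$,

$$\rho_j\le e^{\gamma(k-j)}\rho_k^-,\qquad D_j\le e^{\gamma(k-j)}D_k.\tag{9}$$

**Lemma 4.** *There is $c_2\ge1$ such that every $\delta$-perturbed run satisfies $|e_k|+|\nu_k|\le c_2(\rho_k^-+D_k)$.*

*Proof.* Rewrite (7) as

$$e_{k+1}=(F_k-K_kC_k)e_k+(K_k-G_k)\nu_k+w_k-K_kv_k.$$

Step 2 ensures $|\nu_k|\le\rho_k$. By (8), Lemma 3, and the choice of $\delta_0$,

$$|e_{k+1}|_{k+1}\le e^{-\gamma_1}|e_k|_k+c(\rho_k+d_k).$$

Iterating and using (9) with $\gamma_1>\gamma$ bounds $|e_k|$. The bound on $|\nu_k|$ follows from (7). ∎

### C. Evaluation of the Number of Restarts

Let $\Psi_t(\omega,U)$ be the transition matrix of $F_k-G_kC_k$ from $0$ to $t$, with exact coefficients, a restart at time $0$ with frame $U$, and no later restart. Define

$$h_L(\omega,U):=\max_{0\le t\le L}e^{\gamma t}\|\Psi_t(\omega,U)\|\ge1,\qquad \pi_L(\omega):=\int\frac{dU}{h_L(\omega,U)}.$$

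Both functions are continuous. Up to a constant, $\pi_L$ will bound from below the probability that a restart lasts $L$ steps.

**Lemma 5.** *For every invariant probability measure $\mu$, we have $\inf_L\pi_L(\omega)>0$ for $\mu$-almost every $\omega$.*

*Proof.* By ergodic decomposition, $\lambda_{r+1}(\omega)\le\Lambda_{r+1}<-\gamma$ almost everywhere. Proposition 1 gives a subspace $E$ of codimension at most $r$ on which $|\Phi(t,0)x|=O(e^{-\gamma t})$. Almost every frame satisfies $\operatorname{span}U+E=\mathbb R^n$. Fix such $\omega$ and $U$; the implied constants in this proof may depend on them.

Write $x=U\alpha+x'$ with $x'\in E$, and decompose $\Psi_tx=U_tz_t+q_t$ with $U_t^\top q_t=0$. The corrections lie in the transported span, so

$$q_t=(I_n-U_tU_t^\top)\Phi(t,0)x'=O(e^{-\gamma t}).$$

The remaining component satisfies

$$z_{t+1}=\Gamma_tz_t+U_{t+1}^\top(F_t-G_tC_t)q_t,$$

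and Lemma 3 gives $z_t=O(e^{-\gamma t})$. Since $x$ is arbitrary, $\sup_Lh_L(\omega,U)<\infty$. Integrating the reciprocal of this supremum proves the claim. ∎

Lemma 5 is not uniform in $\omega$. The next lemma obtains uniformity by letting the time scale $L$ depend on the window. The observer never needs to know $L$.

**Lemma 6.** *For every $\eta\in(0,1)$ there is an integer $T$ with the following property. For every $\omega\in\Omega$ there is $L\in\{1,\dots,T\}$ such that*

$$\pi_L(\tau^k\omega)\ge\frac1{\eta L}\tag{10}$$

*for all but at most $\eta T$ of the times $k\in\{0,\dots,T-1\}$.*

*Proof.* The continuous function $\chi_L=\min\{1,(\eta L\pi_L)^{-1}\}$ equals one wherever (10) fails. If the lemma is false, then for every $T$ there is $\omega_T$ with

$$\frac1T\sum_{k=0}^{T-1}\chi_L(\tau^k\omega_T)>\eta\qquad\text{for all }L\le T.$$

A subsequence of the corresponding empirical measures converges weakly to an invariant probability measure $\mu$. Hence $\int\chi_L\,d\mu\ge\eta$ for every $L$. However, Lemma 5 gives $\chi_L\to0$ almost everywhere, contradicting bounded convergence. ∎

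We call a time *good* if it satisfies (10).

**Lemma 7.** *Let $\eta$ and $T$ be as in Lemma 6. There is $\delta\in(0,\delta_0]$ such that, in every $\delta$-perturbed run and for every $l\ge0$, the number $N_l$ of restarts in $(l,l+T]$ satisfies*

$$\mathbb E[N_l\mid\mathcal F_l]\le7bc_2\eta T\qquad\text{on }\mathcal Q_l:=\{D_{l+T}\le\delta e^{-2\gamma T}\rho_l\}.$$

*Proof.* Let $L$ be given by Lemma 6 for $\tau^{l+1}\omega$, and work on $\mathcal Q_l$. By (9), $d_j\le D_j\le\delta\rho_k^-$ for all $j,k\in(l,l+T]$. Lemma 4 then gives $|e_k|\le2c_2\rho_k^-$.

Suppose that a restart occurs at $k$ and none occurs in $(k,k+t)$, where $l<k<k+t\le l+T$. On this interval, the gains are uniformly continuous functions of the frame and of at most $T$ coefficient pairs, since these range over a compact set. As $\delta\to0$, the gains therefore approach those defining $\Psi_t(\tau^k\omega,U_k)$ uniformly. The disturbances are at most $\delta(\rho_k^-+|e_j|)$.

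Applying (7) for at most $T$ steps, we can thus choose $\delta$, independently of $\omega$, $l$, and the run, so that

$$|\nu_{k+t}-C_{k+t}\Psi_t(\tau^k\omega,U_k)e_k|\le e^{-\gamma T}\rho_k^-.$$

For $t\le L$, it follows that

$$|\nu_{k+t}|\le3bc_2\,h_L(\tau^k\omega,U_k)\,e^{-\gamma t}\rho_k^-,\qquad\text{whereas}\qquad\rho_{k+t}^-\ge a_ke^{-\gamma t}\rho_k^-.$$

Call the restart at $k$ *successful* if $a_k\ge3bc_2h_L(\tau^k\omega,U_k)$. By induction on $t$, no restart occurs within the window during the $L$ steps after a successful one. Hence the window contains at most $2T/L$ successful restarts.

Given $\mathcal F_{k-1}$, a restart at a good time $k$ succeeds with probability

$$\frac{\pi_L(\tau^k\omega)}{3bc_2}\ge\frac1{3bc_2\eta L}.$$

The conditional expectation of the number of restarts at good times is therefore at most $3bc_2\eta L\cdot2T/L=6bc_2\eta T$. At most $\eta T$ times are not good. ∎

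### D. Convergence and Robustness

**Theorem 8.** *Let $\Omega$ be $\gamma$-detectable with $0<\gamma<-\Lambda_{r+1}$. For every $\beta\in(0,\gamma)$ there are $\delta>0$, $\theta\in(0,1/2]$, and $c>0$ such that, for every $\omega\in\Omega$, every $\delta$-perturbed run of Algorithm 1 satisfies*

$$\mathbb E(|e_k|+\rho_k)^\theta\le c\,e^{-\theta\beta k}(|e_0|+\rho_0^-)^\theta+c\sum_{j=0}^ke^{-\theta\beta(k-j)}d_j^\theta.\tag{11}$$

*With an exact model and no noise, $\limsup_kk^{-1}\log|e_k|\le-\gamma$ almost surely.*

*Proof.* Choose $\eta\in(0,1)$ with $7bc_2\eta(1+\log(2c_2))\le(\gamma-\beta)/2$, and take $T$ and $\delta$ from Lemmas 6 and 7. By Lemma 4, at every time,

$$\rho_k\le c_2a_k(\rho_k^-+D_k).\tag{12}$$

On $\mathcal Q_l$, each restart in $(l,l+T]$ therefore multiplies the threshold by at most $2c_2a_k$. Thus $\rho_{l+T}\le e^{-\gamma T+X}\rho_l$, where

$$0\le X:=\sum_{\text{restarts }k\in(l,l+T]}\log(2c_2a_k)\le Y:=\sum_{k=l+1}^{l+T}\log(2c_2a_k).$$

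Each restart is decided before $a_k$ is drawn, and $\mathbb E\log a_k=1$. Lemma 7 gives $\mathbb E[X\mid\mathcal F_l]\le(\gamma-\beta)T/2$ on $\mathcal Q_l$.

For $0<\theta\le1/2$, we have $e^{\theta X}\le1+\theta X+\theta^2Y^2e^{Y/2}$. The variable $Y$ is independent of $\mathcal F_l$, and $\mathbb E[Y^2e^{Y/2}]<\infty$ because $\mathbb Ea_k^{3/4}<\infty$. Fix $\theta$ with $\theta\,\mathbb E[Y^2e^{Y/2}]\le(\gamma-\beta)T/2$. Then, on $\mathcal Q_l$,

$$\mathbb E[\rho_{l+T}^\theta\mid\mathcal F_l]\le e^{-\theta\gamma T}\bigl(1+\theta(\gamma-\beta)T\bigr)\rho_l^\theta\le e^{-\theta\beta T}\rho_l^\theta.$$

Whether or not $\mathcal Q_l$ occurs, (9) and (12) give

$$\mathbb E[\rho_k^\theta\mid\mathcal F_l]\le c(\rho_l^\theta+D_k^\theta),\qquad l\le k\le l+T.\tag{13}$$

Outside $\mathcal Q_l$, we have $\rho_l\le cD_{l+T}$. Combining the two cases yields

$$\mathbb E\rho_{l+T}^\theta\le e^{-\theta\beta T}\mathbb E\rho_l^\theta+cD_{l+T}^\theta.$$

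Start from $\mathbb E\rho_0^\theta\le cD_0^\theta$, iterate over windows, and use (13) for the last partial window. Together with Lemma 4, this gives

$$\mathbb E(|e_k|+\rho_k)^\theta\le c\sum_{j=0}^ke^{-\theta\beta(k-j)}D_j^\theta.$$

Inserting the definition of $D_j$ proves (11), since $x\mapsto x^\theta$ is subadditive and $\beta<\gamma$. The last assertion follows from Markov's inequality and the Borel–Cantelli lemma by letting $\beta\uparrow\gamma$. ∎

**Remark 9.** If the noise is random, is independent of the draws, and has uniformly bounded first moments, conditioning on it gives $\sup_k\mathbb E|e_k|^\theta<\infty$. The constants come from compactness and are not explicit, and Theorem 8 does not assert a bounded second moment. Proposition 13 obtains one when restarts are scheduled in advance.

### E. Necessity of the Rank Condition

We call an observer an *Oja-type observer of rank $r$* if it has the following structure.

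- It restarts at time $0$ and at later times chosen by an arbitrary causal rule.
- After each decision to restart, it draws a uniform frame independently of the past. Between restarts, the frame follows (1) with $\varepsilon=1$.
- At time $k$, it adds a vector of $\operatorname{span}U_k$ to its estimate and runs the model. This vector may be chosen in any causal way, even with knowledge of $e_k$.

For noise-free runs, let $N(T)$ count the restarts in $[0,T)$. Define the *restart frequency* and the *error exponent* by

$$\mathsf f:=\limsup_{T\to\infty}\sup_{\omega,\,|e_0|=1}\frac{\mathbb EN(T)}T,\qquad\mathsf e:=\limsup_{T\to\infty}\sup_{\omega,\,|e_0|=1}\frac{\mathbb E\log|e_T|}T.$$

**Proposition 10.** *For every system class and every $\lambda<\Lambda_{r+1}$, there is $c_\lambda<\infty$ such that all Oja-type observers of rank $r$ satisfy $\mathsf e\ge\lambda-c_\lambda\mathsf f$.*

*Proof.* Take an ergodic $\mu$ with $\lambda_{r+1}(\mu)>\lambda$, and put $V_i(k,j)=\sigma_1\cdots\sigma_i(\Phi(k,j))$. By bounded convergence,

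$$L^{-1}\int\log V_r(L,0)\,d\mu\to\lambda_1(\mu)+\dots+\lambda_r(\mu).$$

Proposition 1 and Birkhoff's theorem therefore provide $L$ and $\omega$ such that, for all large $T$,

$$\log V_{r+1}(T,0)-\frac1L\sum_{i=0}^{T-1}\log V_r(i+L,i)>\lambda T.\tag{14}$$

For $j<k$, we also have

$$\log V_r(k,j)\le\frac1L\sum_{i=j}^{k-1}\log V_r(i+L,i)+3Lr\log b.\tag{15}$$

To see this, cut $[j,k]$ into blocks of length $L$ and two shorter ends, use submultiplicativity, and average over the $L$ offsets. Each end contributes at most $Lr\log b$, as do the missing terms of the sum together.

Fix $T$. Let $W_0$ be spanned by the right singular vectors of $\Phi(T,0)$ with indices $r+2,\dots,n$. Let $P_k$ be the orthogonal projector onto the $(r+1)$-dimensional space $Z_k=(\Phi(k,0)W_0)^\perp$. Since $P_k\Phi(k,j)=P_k\Phi(k,j)P_j$, the maps

$$\Theta(k,j):=P_k\Phi(k,j)|_{Z_j}:Z_j\to Z_k$$

compose as transition matrices. Moreover,

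$$|\det\Theta(T,0)|=V_{r+1}(T,0),\qquad\sigma_{r+1}(\Theta(k,j))\ge\frac{|\det\Theta(k,j)|}{V_r(k,j)}.$$

Choose a unit vector $e_0\in Z_0$. Let $j$ be a restart time, and let $k$ be the next restart time or $T$, whichever comes first. Then $e_k\in\Phi(k,j)(e_j+\operatorname{span}U_j)$, so

$$|P_ke_k|\ge\frac{|\det\Theta(k,j)|}{V_r(k,j)}\,\xi_j\,|P_je_j|,\qquad\xi_j:=\frac{\operatorname{dist}(P_je_j,P_j\operatorname{span}U_j)}{|P_je_j|}.$$

Given the past, $P_j\operatorname{span}U_j$ is a uniformly distributed hyperplane of $Z_j$. Thus $\xi_j$ is distributed as the absolute value of one coordinate of a uniform unit vector in $\mathbb R^{r+1}$. It is almost surely positive, so the denominators are nonzero by induction. The conditional mean of $\log\xi_j$ is a finite constant $-c'$ that depends only on $r$.

Multiplying over the restart intervals and using (14) and (15) gives

$$\mathbb E\log|e_T|\ge\lambda T-(3Lr\log b+c')\,\mathbb EN(T).\qquad∎$$

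For fixed $T$, condition (14) is open in $\omega$. When $\Omega$ is a hull, the last inequality therefore holds on actual time windows of the given system.

**Theorem 11** (Rank Threshold). *Let $\Omega$ be $\gamma$-detectable for some $\gamma>0$. An Oja-type observer of rank $r$ with $\mathsf f=0$ and $\mathsf e<0$ exists if and only if $r\ge m$. If $r\ge m$ and $\Omega$ is $\gamma$-detectable for every $\gamma\in(0,-\Lambda_{r+1})$, then the infimum of $\mathsf e$ over these observers is $\Lambda_{r+1}$.*

*Proof.* If $\mathsf f=0$, Proposition 10 gives $\mathsf e\ge\Lambda_{r+1}$. This proves necessity and the lower bound.

Conversely, take any $\gamma$ satisfying (6), and run Algorithm 1 with $\rho_0^-=1$. Then

$$\log\rho_T\ge-\gamma T+\sum_{\text{restarts }k<T}\log a_k.$$

By (11) and Jensen's inequality, $\mathbb E\log\rho_T$ and $\mathbb E\log|e_T|$ are at most $-\beta T+c$. Hence $\mathbb EN(T)\le(\gamma-\beta)T+c$. Since $\beta<\gamma$ is arbitrary, $\mathsf f=0$ and $\mathsf e\le-\gamma$. ∎

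### F. Necessity of Randomization

Let the input be zero. At time $k$, a *one-pass observer of rank $r$* reads $y_k$ and $C_k$ and outputs an estimate. It then obtains the images under $F_k$ of at most $r+1$ vectors, which it may choose adaptively. It knows the class and has unlimited memory and computing power, but it receives no other information about $\omega$. Algorithm 1 is of this kind, since it needs only $F_kU_k$ and $F_k\hat x_k^+$.

**Theorem 12.** *Let $n\ge4r+8$ be even. There is a class with $m=1$ that is $\gamma$-detectable for all $\gamma$ and has the following property. For every deterministic one-pass observer of rank $r$, some $\omega$ and some unit initial state give a noise-free error $|e_k|\ge2^k$ for all $k$.*

*Proof.* Write $x=(z,q)$ with $z,q\in\mathbb R^{n/2}$. Let $\Omega$ consist of all two-sided sequences

$$F_k=\begin{bmatrix}I/8&I/8\\0&Q_k\end{bmatrix},\qquad C_k=\begin{bmatrix}I&0\end{bmatrix},$$

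where $Q_k$ has positive determinant and singular values $2,\frac18,\dots,\frac18$. By polar decomposition, these sequences arise from uniformly bounded $A(t)$.

Weyl's inequality gives $\sigma_1\sigma_2(F_k)\le\frac{17}8\cdot\frac14<1$, and a constant diagonal $Q_k$ has exponent $\log2$. Thus $m=1$. For detectability, take

$$K_k=\begin{bmatrix}I/8+Q_{k-1}\\8Q_kQ_{k-1}\end{bmatrix},\qquad\text{so that}\qquad F_k-K_kC_k=\begin{bmatrix}I\\8Q_k\end{bmatrix}\begin{bmatrix}-Q_{k-1}&I/8\end{bmatrix}.$$

The product of any two consecutive closed-loop matrices is zero.

We now construct unit vectors $\xi_k$ recursively, and put $q_k=2^k\xi_k$, $z_0=0$, and $z_{k+1}=(z_k+q_k)/8$. The vectors $\xi_0,\dots,\xi_{k-1}$ determine the outputs $z_0,\dots,z_k$. Feed these outputs to the observer, and answer all its queries as if $Q_j=I/8$.

This determines the lower block $\hat q_k$ of its estimate and the span $\mathcal X_k$ of the lower blocks of its queries at time $k$. With $\mathcal X_{-1}=\{0\}$, choose

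$$\xi_k\perp\mathcal X_{k-1}+\mathcal X_k+\mathbb R\hat q_k.$$

This is possible because $n/2>2r+3$.

Both $\xi_k$ and $\xi_{k+1}$ are orthogonal to $\mathcal X_k$. Hence some rotation $O_k$ fixes $\mathcal X_k$ pointwise and maps $\xi_k$ to $\xi_{k+1}$. Set

$$Q_k=O_k\left(\tfrac18I+\tfrac{15}8\xi_k\xi_k^\top\right),\qquad k\ge0.$$

Then $Q_k=I/8$ on $\mathcal X_k$, and $Q_kq_k=q_{k+1}$. All answers and outputs are therefore correct for this system. Finally, $|e_k|\ge\xi_k^\top(q_k-\hat q_k)=2^k$. ∎

## IV. Applications to Control Problems

We apply the preceding analysis to controller synthesis and to nonlinear state estimation.

### A. Low-Rank Stabilization of Time-Varying Systems

If the coefficients are known over a finite horizon, the restarts can be fixed in advance. The resulting observer is linear and deterministic.

**Proposition 13** (Scheduled Restarts). *Assume (6), and let $\beta\in(0,\gamma)$ and $\bar\eta>0$. There is $T$ such that every $\omega$ admits at most $\bar\eta T$ restart times in $[0,T)$, including $0$, and frames for which*

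$$\|(F_{T-1}-G_{T-1}C_{T-1})\cdots(F_0-G_0C_0)\|\le e^{-\beta T}.\tag{16}$$

*Proof.* Apply Lemma 6 with $\eta\le1/3$. At each good time $k$, inequality (10) provides a frame $U$ with $h_L(\tau^k\omega,U)\le\eta L\le L$. In particular, $T\ge L\ge1/\eta$.

Scan the window from time $0$. At a good time, restart with this frame and advance $L$ steps, or to the end of the window. At any other time, advance one step without restarting. If time $0$ is not good, initialize with an arbitrary frame.

There are at most $2T/L+1\le3\eta T$ restarts. By Lemma 3, the norm in (16) is at most

$$e^{-\gamma T}L^{2T/L}c^{\eta T}\le\exp\bigl\{T\bigl(-\gamma+2\eta\log(1/\eta)+\eta\log c\bigr)\bigr\},$$

where $c\ge1$ does not depend on $\eta$. A sufficiently small $\eta$ proves the claim. ∎

Condition (16) involves only the coefficients in the window, so the schedule can be selected from those coefficients alone. We do not bound the cost of finding it. Concatenating windows gives uniformly exponentially stable error dynamics with bounded gains. The error covariance is therefore bounded under white noise of bounded covariance.

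Now hold the input constant between samples, so that $x_{k+1}=F_kx_k+B_ku_k$. Let $B_k=B(\tau^k\omega)$ with $B$ continuous, and let $\tau$ be invertible. The *dual class* is $(\Omega,\tau^{-1},F^\top,B^\top)$, and its detectability expresses uniform stabilizability. The following result is the time-varying counterpart of the low-rank stabilization in [5].

**Proposition 14** (Low-Rank Stabilization). *Assume (6), and let the dual class be $\gamma$-detectable. There is $T$ such that every $\omega$ admits uniformly bounded gains $G_k$ and $E_k$ of rank at most $r$ for which*

$$u_k=-E_k\hat x_k,\qquad\hat x_{k+1}=F_k\hat x_k+B_ku_k+G_k(y_k-C_k\hat x_k)$$

*makes the closed loop uniformly exponentially stable. The gains are generated by restarted Oja flows and $r\times r$ Riccati recursions, and they depend only on coefficients within $T$ steps of $k$.*

*Proof.* The maps $\tau$ and $\tau^{-1}$ have the same ergodic measures. The dual transition matrices are transposes of the original ones, so the two classes have the same $\Lambda_{r+1}$.

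Apply Proposition 13 to both classes on consecutive windows, and let $E_k$ be the transpose of the dual gain at time $-k$. Then $F_k-G_kC_k$ and $F_k-B_kE_k$ are uniformly exponentially stable. In the coordinates $(x_k,e_k)$, they are the diagonal blocks of a block-triangular system with bounded coupling $B_kE_k$. ∎

### B. Observers for Nonlinear Systems

Consider $\dot x=f(x)$ with measurements $y_k=g(x(k))+v_k^0$, where $f$ is a complete $C^1$ vector field and $g$ is $C^1$. Let $\varphi$ be the time-one map, and let $\mathcal K$ be a compact forward-invariant set. The linearizations form the class $\Omega=\mathcal K$, $\tau=\varphi$, $F=\varphi'$, $C=g'$.

Run Algorithm 1 with

$$\nu_k=y_k-g(\hat x_k),\qquad\hat C_k=g'(\hat x_k),\qquad\hat x_{k+1}=\varphi(\hat x_k^+),$$

and with $A(t)=f'(\hat x(t))$ in the Oja flow. Then $\hat F_k=\varphi'(\hat x_k^+)$.

**Theorem 15.** *Suppose that the class of linearizations satisfies (6), and let $\beta\in(0,\gamma)$. There are $\alpha_0,\theta,c>0$ such that the following hold for every $x(0)\in\mathcal K$ and $\alpha\in(0,\alpha_0]$, where $\Delta=|e_0|+\rho_0^-$.*

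1. *Without noise,*
$$\mathbb P\bigl(|e_k|\le\alpha e^{-\beta k}\text{ for all }k\ge0\bigr)\ge1-c(\Delta/\alpha)^\theta.$$
2. *For every fixed noise sequence with $|v_k^0|\le d\le\alpha_0$ and every $N\ge1$,*
$$\mathbb P\bigl(|e_k|\le\alpha\text{ for all }k<N\bigr)\ge1-c(\Delta^\theta+Nd^\theta)/\alpha^\theta.$$

*Proof.* Take $\delta$ and $\theta$ from Theorem 8 for a rate $\beta'\in(\beta,\gamma)$. Suppose that the run is $\delta$-perturbed before time $k$ and that $|e_k|\le\alpha_0$. Lemma 3 bounds $R_k$, so $e_k^+:=x(k)-\hat x_k^+$ satisfies $|e_k^+|\le c(|e_k|+d)$.

Equation (7) holds with

$$v_k=v_k^0+g(x(k))-g(\hat x_k)-C_ke_k,$$

$$w_k=(\hat F_k-F_k)e_k+\varphi(x(k))-\varphi(\hat x_k^+)-\hat F_ke_k^+.$$

The derivatives $\varphi'$ and $g'$ are uniformly continuous near $\mathcal K$. For small $\alpha_0$, the coefficients $\hat F_k,\hat C_k$ are therefore within $\delta$ of $F_k,C_k$, and $|w_k|+|v_k|\le2d+\delta|e_k|$. By induction, the run is $\delta$-perturbed with $d_k=2d$ until the first time that $|e_k|>\alpha_0$.

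From that time on, continue with the exact noise-free linear recursion instead. The modified run is $\delta$-perturbed at all times, and its error agrees with the true error up to and including the exit time. It satisfies (11) with rate $\beta'$. Both assertions follow by applying Markov's inequality to the modified run and summing over $k$. ∎

The theorem covers every trajectory in $\mathcal K$, including those that are typical for no invariant measure. The number of unstable directions may differ among the ergodic measures on $\mathcal K$.

## V. Conclusion

For bounded, uniformly detectable time-varying systems with sampled outputs, the unstable dimension (3) plays the role of the number of unstable eigenvalues. A single solution of the Oja flow may need full rank even when this dimension is one. Random restarts triggered by the innovation attain the threshold, and no Oja-type observer with vanishing restart frequency does better. The same rank suffices for stabilization with finite preview under uniform stabilizability, and for local nonlinear estimation.

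Three questions remain open: how $\theta$ and the transient constants depend on the system, whether a few additional columns give a bounded second moment without preview, and whether the results extend to infinite-dimensional systems.
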